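\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\floatname{algorithm}{Protocol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gap}{\operatorname{Gap}}
\newcommand{\lo}{\underline{\ell}}
\newcommand{\up}{\overline{\ell}}
\newcommand{\alg}{\mathrm{OAlg}}
\DeclareMathOperator*{\argmax}{argmax}

\title{Multiplying the Regrets:\\ Faster No-Regret Dynamics for Convex-Concave Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a no-regret dynamic for smooth convex-concave games whose duality gap is quadratic in the regrets of the two players. The basic theorem of the Fenchel game framework of Wang, Abernethy and Levy bounds the gap by the sum of the two average regrets. For bilinear coupling our bound is their product. It holds for arbitrary online learners, and each learner is charged only for its best round. This yields rates polynomially faster than the $1/T$ of mirror prox and optimistic learning. A game on two simplices whose gradient is Lipschitz in the Euclidean norm is solved at rate $\Theta(1/T^2)$, and a bilinear game on an $\ell_p$ ball and an $\ell_q$ ball, with $p,q\le2$, at rate $\Theta(T^{-1/p-1/q})$. These rates contain no logarithms and do not depend on the dimension. When one player has $m$ variables, $\widetilde O(m+\sqrt{m/\epsilon})$ gradients suffice, where nested methods use $\widetilde O(m/\sqrt\epsilon)$. We also show that the product is optimal, up to logarithms, for every pair of Euclidean domains whose optimal regrets decay polynomially with exponents below one.
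\end{abstract}

\section{Introduction}

The aim of this paper is to extract more from a pair of online learners than the classical reduction from games to regret does. Given a convex-concave function $g$ on $\X\times\Y$ and a tolerance $\epsilon>0$, we seek a pair of points with duality gap at most $\epsilon$, using few first-order oracle calls. Wang, Abernethy and Levy \cite[Theorem~2]{WAL} base their treatment of convex optimization on the following principle, which goes back to Freund and Schapire \cite{FS}. If two learners play against each other, their weighted average actions satisfy
\begin{equation}\label{eq:sum}
\gap(\bar x,\bar y)\le \overline{\textsc{Reg}}^{\,x}+\overline{\textsc{Reg}}^{\,y}.
\end{equation}
For smooth games, optimistic learners built on strongly convex regularizers bring the right side down to $O(1/T)$ \cite{RS}, which is also the rate of mirror prox \cite{Nem04}.

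We first describe the result informally. A learner's \emph{best-round regret} is obtained from its average regret by replacing the average over rounds with the minimum. The worst-case average regret never decays faster than $N^{-1/2}$ in $N$ rounds, whereas the best-round regret on a simplex decays like $1/N$. Write $\rho_\X$ and $\rho_\Y$ for the best-round regrets of the two players against unit linear losses. Theorem~\ref{thm:main} shows that $O(T)$ oracle calls give
\begin{equation}\label{eq:informal}
\gap\ \lesssim\ L_{xx}\,\frac nT\,\rho_\X(T)^2+L_{xy}\sqrt{\frac nT}\,\rho_\X(T)\,\rho_\Y(n)+L_{yy}\,\rho_\Y(n)^2 ,
\end{equation}
where $L_{xx},L_{xy},L_{yy}$ are the smoothness constants of the game. We may take $n=T$ in any pair of norms, and any $n\le T$ when the norm on $\Y$ is Euclidean. For bilinear coupling only the product remains.

The dynamic guesses the value of the game. A player receives a loss only when a whole ball around its action has been shown to do worse than the guess. Neither learner can survive many such losses, and the first to fail hands its opponent a good strategy. Between two moves of the $y$-player, the $x$-player averages its iterates as in the accelerated Fenchel game. This is the source of the discount $n/T$.

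Section~\ref{sec:learning} proves \eqref{eq:informal} and provides a list of learners. Section~\ref{sec:old} recovers several classical rates. Section~\ref{sec:new} derives the new rates in Table~\ref{tab}, together with a converse for general domains.

The closest earlier results are the recent faster rates for convex \emph{minimization} in mismatched geometries \cite{BGMM,MG,MBGM,Ouy,Log}, which we discuss at the end of Section~\ref{sec:framework}. To our knowledge, the bound \eqref{eq:informal} and its consequences for games are new. Our results concern oracle complexity: computations with the known sets are free, and we have not optimized the absolute constants. For general smooth games between players with different geometries, our upper and lower bounds do not always meet, as the last two rows of Table~\ref{tab} show.

\begin{table}[t]
\caption{Summary of the new rates. Smoothness is Euclidean, and all radii and smoothness constants are one. The first five rows give the gap after $T$ calls. The last row gives the number of calls needed for gap $\epsilon$. The earlier bound in the third row is what Nesterov's smoothing \cite{Nes05} yields when combined with \cite{MBGM}.}\label{tab}
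\centering\footnotesize
\begin{tabular}{|l|l|c|c|}\hline
Game & Best earlier bound known to us & This paper & Lower bound\\ \hline
smooth, two simplices & $T^{-1}$ \cite{Nem04}; bilinear: $\widetilde O(T^{-3/2})$ \cite{KOS} & $T^{-2}$ & $T^{-2}$\\
smooth, $B_p\times B_p$, $p\le2$ & $T^{-1}$ \cite{Nem04} & $T^{-2/p}$ & $T^{-2/p}$\\
bilinear, $B_p\times B_q$, $q\le p\le2$ & $\widetilde O(T^{-1/2-1/q})$ & $T^{-1/p-1/q}$ & $T^{-1/p-1/q}$\\
smooth, trace-norm balls, $d\lesssim T\lesssim d^2$ & $T^{-1}$ \cite{Nem04} & $d/T^2$ & $d/T^2$\\
smooth, $B_2\times B_1$ & $T^{-1}$ \cite{Nem04} & $T^{-4/3}$ & $T^{-3/2}$\\ \hline
smooth, $\X\subseteq B_2$, $\dim\Y=m$ & $\widetilde O(\min\{m/\sqrt\epsilon,1/\epsilon\})$ \cite{Gla,Nem04} & $\widetilde O(m+\sqrt{m/\epsilon})$ & none proved here\\ \hline
\end{tabular}
\end{table}

\section{Preliminaries}

\subsection{Convex analysis}

All decision sets are nonempty, compact and convex subsets of finite-dimensional normed spaces. We write $\|\cdot\|$ for the norm of either player, $\|\cdot\|_*$ for its dual, and $B_p$ for the unit $\ell_p$ ball. The Gaussian width of a compact set $K$ is $W(K):=\E\max_{x\in K}\ip{\gamma}{x}$, where $\gamma$ is a standard Gaussian vector. The symbol $\widetilde O$ hides logarithmic factors. We use four standard facts.

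\paragraph{Minimax.} Let $\ell_1,\dots,\ell_N$ be real-valued, convex and lower semicontinuous on a decision set $\Z$. If $\max_t\ell_t>\lambda$ on $\Z$, then there is a probability vector $\alpha$ with $\sum_t\alpha_t\ell_t\ge\lambda$ on $\Z$ \cite{Sion}.

\paragraph{Gr\"unbaum's inequality.} For an integrable log-concave density, each side of a hyperplane through the centroid has at least a fraction $1/e$ of the mass \cite{Gru,LV}.

\paragraph{\v Sid\'ak's inequality.} For centered jointly Gaussian $\zeta_1,\dots,\zeta_N$ and $c>0$, we have $\Pr(\max_t|\zeta_t|\le c)\ge\prod_t\Pr(|\zeta_t|\le c)$ \cite{Sid}.

\paragraph{The McMullen--Vitale inequality.} For compact convex $K$, we have $\E\exp\max_{x\in K}(\ip\gamma x-\frac12\|x\|_2^2)\le e^{W(K)}$ \cite{Vit}.

\subsection{Min-max problems and the Fenchel game}

We consider payoffs
\[
g(x,y)=h(x,y)+\psi(x)-\chi(y),\qquad (x,y)\in\X\times\Y .
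\]
The functions $\psi$ and $\chi$ are known, real-valued, convex and lower semicontinuous. The function $h$ is convex-concave and continuously differentiable. An \emph{oracle call} returns its value and gradient at a point of $\X\times\Y$. We assume
\begin{align}
\|\nabla_xh(x,y)-\nabla_xh(x',y)\|_*&\le L_{xx}\|x-x'\|,\label{eq:Lx}\\
\|\nabla_yh(x,y)-\nabla_yh(x',y')\|_*&\le L_{xy}\|x-x'\|+L_{yy}\|y-y'\|.\label{eq:Ly}
\end{align}
These constants are upper bounds, so we may take $L_{xy}>0$. The game is \emph{$L$-smooth} if all three are at most $L$. It is \emph{bilinear} if $h(x,y)$ is $\ip{Ax}{y}$ plus an affine function. In that case $L_{xx}=L_{yy}=0$, and $L_{xy}$ bounds the operator norm of $A$. The Fenchel game $\ip xy-f^*(y)$ of \cite{WAL} has this form, with $\chi=f^*$. The duality gap is
\[
\gap(x,y):=\max_{\eta\in\Y}g(x,\eta)-\min_{u\in\X}g(u,y).
\]

\section{No-regret learning algorithms}\label{sec:learning}

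\subsection{Online learning and best-round regret}

A deterministic learner on $\Z$ is told a horizon $N$. In round $t$ it plays $z_t\in\Z$ and then receives a loss vector $\theta_t$ with $\|\theta_t\|_*\le1$. We say that it has \emph{best-round regret} $\rho_\Z$ if, for every $N$ and every sequence of losses,
\begin{equation}\label{eq:br}
\max_{u\in\Z}\ \min_{t\le N}\ \ip{\theta_t}{z_t-u}\le\rho_\Z(N).
\end{equation}
We take $\rho_\Z$ positive and nonincreasing. A minimum is at most any weighted average, so every worst-case bound on weighted average regret is also a bound of the form \eqref{eq:br}. We call $\rho_\Z$ \emph{regular} if $\rho_\Z(N)\le2\rho_\Z(2N)$ for all $N$.

We use learners only through the following operation. Let $C\subseteq\Z$ be compact, convex and disjoint from the closed ball of radius $\rho_\Z(N)$ around the current action $z_t$. By strict separation, some $\theta_t$ with $\|\theta_t\|_*\le1$ satisfies $\ip{\theta_t}{z_t-u}>\rho_\Z(N)$ for all $u\in C$. If $C$ is empty, take $\theta_t=0$. To \emph{charge the learner with $C$} is to send it this loss vector.

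\begin{lemma}\label{lem:charge}
If a learner with horizon $N$ is charged with $C_1,\dots,C_N$, then $\bigcap_tC_t=\emptyset$.
\end{lemma}
\begin{proof}
A common point would violate \eqref{eq:br}.
\end{proof}

\subsection{Framework: playing against a level}\label{sec:framework}

Fix learners $\alg^X$ and $\alg^Y$ with best-round regrets $\rho_\X$ and $\rho_\Y$. For powers of two $n\le N$, put
\begin{equation}\label{eq:par}
k:=\frac Nn,\qquad r:=\rho_\X(N),\qquad s:=\rho_\Y(n),\qquad M:=5L_{yy}+\frac{4L_{xy}r}{s\sqrt k},
\end{equation}
and
\begin{equation}\label{eq:Delta}
\Delta(N,n):=\frac{2L_{xx}r^2}{k}+Ms^2=\frac{2L_{xx}r^2}{k}+\frac{4L_{xy}rs}{\sqrt k}+5L_{yy}s^2 .
\end{equation}
Protocol~\ref{prot} tests a guess $\lambda$ for the value of the game. Note that $\alg^X$ is not restarted when the $y$-player moves.

\begin{algorithm}[t]
\caption{No-regret dynamics at level $\lambda$}\label{prot}
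\begin{algorithmic}[1]
\State \textbf{Input:} level $\lambda$, horizons $n\le N$, parameters \eqref{eq:par}, and $\Delta=\Delta(N,n)$
\State Start $\alg^X$ with horizon $N$ and $\alg^Y$ with horizon $n$
\For{$i=1,\dots,n$}
 \State $c\gets$ current action of $\alg^Y$;\quad $v_0\gets c$;\quad $w_0\gets$ any point of $\X$;\quad $j\gets1$
 \While{$j\le k$}
  \State $x\gets$ current action of $\alg^X$;\quad $\beta\gets\frac2{j+1}$;\quad $z\gets(1-\beta)w_{j-1}+\beta x$
  \State $y\gets$ a point of $\argmax_{\eta\in\Y}\{\ip{\nabla_yh(z,v_{j-1})}{\eta}-\chi(\eta)-\frac M2\|\eta-c\|^2\}$\label{line:y}
  \State $\lo(\cdot)\gets h(z,y)+\ip{\nabla_xh(z,y)}{\cdot-z}+\psi(\cdot)-\chi(y)$
  \If{some $x'\in\X$ has $\|x'-x\|\le r$ and $\lo(x')\le\lambda$}
   \State $w_j\gets(1-\beta)w_{j-1}+\beta x'$;\quad $v_j\gets y$;\quad $j\gets j+1$
  \Else
   \State Store $(\lo,y)$ and charge $\alg^X$ with $\{u\in\X:\lo(u)\le\lambda\}$
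   \State \textbf{stop} if this was the $N$th charge of $\alg^X$
  \EndIf
 \EndWhile
 \State $\up(\cdot)\gets h(w_k,v_k)+\ip{\nabla_yh(w_k,v_k)}{\cdot-v_k}+\psi(w_k)-\chi(\cdot)$
 \State Store $(\up,w_k)$ and charge $\alg^Y$ with $\{\eta\in\Y:\up(\eta)\ge\lambda+\Delta\}$\label{line:charge}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $n\le T$ be powers of two. Suppose that $n=T$, or that the norm on $\Y$ is Euclidean. Then repeated runs of Protocol~\ref{prot} produce $(\hat x,\hat y)\in\X\times\Y$ with
\[
\gap(\hat x,\hat y)\le 2\Delta(T,n)=4L_{xx}\frac nT\rho_\X(T)^2+8L_{xy}\sqrt{\frac nT}\,\rho_\X(T)\rho_\Y(n)+10L_{yy}\rho_\Y(n)^2 .
\]
If $\rho_\X$ and $\rho_\Y$ are regular, at most $40T$ oracle calls are made. In general, with $\Delta_l:=\Delta(2^l,\min\{2^l,n\})$, the number of calls is at most
\begin{equation}\label{eq:count}
1+5\sum_{l=1}^{\log_2T}2^l\left\lceil\log_2\frac{2\Delta_{l-1}}{\Delta_l}\right\rceil .
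\end{equation}
\end{theorem}

The main step is to show that the charge in line~\ref{line:charge} is allowed.

\begin{lemma}\label{lem:inner}
Suppose that $k=1$, or that the norm on $\Y$ is Euclidean. Whenever line~\ref{line:charge} is reached, $\up(\eta)<\lambda+\Delta$ for every $\eta\in\Y$ with $\|\eta-c\|\le s$.
\end{lemma}

\begin{proof}
Put $Q(\eta):=\frac M2\|\eta-c\|^2$. Define $\up_j$ like $\up$, with $(w_j,v_j)$ in place of $(w_k,v_k)$. By concavity, $\up_j\ge g(w_j,\cdot)$.

Consider the iteration that defines $(w_j,v_j)$. We have $\|w_j-z\|=\beta\|x'-x\|\le\beta r$. The function $\lo$ is convex and is at most $g(\cdot,v_j)$. Hence \eqref{eq:Lx} gives
\begin{equation}\label{eq:A}
g(w_j,v_j)\le\lo(w_j)+\tfrac12L_{xx}\beta^2r^2\le(1-\beta)\,g(w_{j-1},v_j)+\beta\lambda+\tfrac12L_{xx}\beta^2r^2 .
\end{equation}
By \eqref{eq:Ly}, the vector $e:=\nabla_yh(w_j,v_j)-\nabla_yh(z,v_{j-1})$ satisfies
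\begin{equation}\label{eq:B}
\|e\|_*\le L_{xy}\beta r+L_{yy}\|v_j-v_{j-1}\| .
\end{equation}
We can write
\[
\up_j(\eta)=g(w_j,v_j)+\ip{\nabla_yh(z,v_{j-1})+e}{\eta-v_j}+\chi(v_j)-\chi(\eta).
\]
Since $v_j$ is a maximizer in line~\ref{line:y}, it follows that for all $\eta\in\Y$,
\begin{equation}\label{eq:C}
\up_j(\eta)-Q(\eta)\le g(w_j,v_j)-Q(v_j)+\|e\|_*\|\eta-v_j\|-\frac{\iota M}2\|\eta-v_j\|^2 .
\end{equation}
Here $\iota=0$ in general. We may take $\iota=1$ for a Euclidean norm, because the objective in line~\ref{line:y} is then $M$-strongly concave.

\emph{The case $k=1$.} Now $\beta=1$. Let $t=\|v_1-c\|$. By \eqref{eq:B} and \eqref{eq:par}, $\|e\|_*\le M(s/4+t/5)$. For $\|\eta-c\|\le s$, inequalities \eqref{eq:A} and \eqref{eq:C} give
\[
\up(\eta)\le\lambda+\tfrac12L_{xx}r^2+\tfrac M2(s^2-t^2)+M\left(\tfrac s4+\tfrac t5\right)(s+t)<\lambda+\tfrac12L_{xx}r^2+Ms^2\le\lambda+\Delta .
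\]
The strict inequality holds because $(s/4+t/5)(s+t)<(s^2+t^2)/2$ when $s>0$.

\emph{The Euclidean case.} Let $\bar L:=L_{xx}+4L_{xy}^2/M$. We show by induction on $j\ge1$ that
\begin{equation}\label{eq:inv}
\up_j(\eta)-Q(\eta)+\frac M4\|\eta-v_j\|^2\le\lambda+\frac{2\bar Lr^2}{j+1}\qquad\text{for all }\eta\in\Y .
\end{equation}
By \eqref{eq:B} and $M\ge5L_{yy}$,
\[
\|e\|_*\|\eta-v_j\|-\frac M4\|\eta-v_j\|^2\le\frac{\|e\|_*^2}M\le\frac{2L_{xy}^2\beta^2r^2}M+\frac M{12}\|v_j-v_{j-1}\|^2 .
\]
Combined with \eqref{eq:A} and \eqref{eq:C}, this bounds the left side of \eqref{eq:inv} by
\begin{equation}\label{eq:D}
(1-\beta)\big(g(w_{j-1},v_j)-Q(v_j)\big)+\beta\big(\lambda-Q(v_j)\big)+\frac{\bar L}2\beta^2r^2+\frac M{12}\|v_j-v_{j-1}\|^2 .
\end{equation}
For $j=1$ we have $\beta=1$ and $Q(v_1)=\frac M2\|v_1-v_0\|^2$, so \eqref{eq:D} is at most $\lambda+\bar Lr^2/2$. For $j\ge2$, the induction hypothesis at $\eta=v_j$ gives
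\[
g(w_{j-1},v_j)-Q(v_j)\le\lambda+\frac{2\bar Lr^2}j-\frac M4\|v_j-v_{j-1}\|^2 .
\]
Since $1-\beta\ge1/3$, the negative term absorbs the last term of \eqref{eq:D}. What remains is at most
\[
\lambda+2\bar Lr^2\left(\frac{j-1}{j(j+1)}+\frac1{(j+1)^2}\right)\le\lambda+\frac{2\bar Lr^2}{j+1},
\]
which proves \eqref{eq:inv}. Finally, \eqref{eq:par} gives $L_{xy}^2r^2\le M^2s^2k/16$. So for $\|\eta-c\|\le s$,
\[
\up(\eta)\le\lambda+\frac{2L_{xx}r^2}{k+1}+\frac k{k+1}\cdot\frac{Ms^2}2+\frac{Ms^2}2<\lambda+\Delta .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:test}
Under the assumption of Lemma~\ref{lem:inner}, Protocol~\ref{prot} makes at most $5N$ oracle calls. It yields either $\bar y\in\Y$ with $\min_ug(u,\bar y)\ge\lambda$, or $\bar x\in\X$ with $\max_\eta g(\bar x,\eta)\le\lambda+\Delta$.
\end{lemma}

\begin{proof}
The inner loop is executed at most $N+nk=2N$ times, with two calls each time. The functions $\up$ need at most $n\le N$ further calls.

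Suppose $\alg^X$ is charged $N$ times, with stored pairs $(\lo^{(t)},y^{(t)})$. By Lemma~\ref{lem:charge}, $\max_t\lo^{(t)}>\lambda$ on $\X$. The minimax theorem gives weights with $\sum_t\alpha_t\lo^{(t)}\ge\lambda$ on $\X$. Put $\bar y=\sum_t\alpha_ty^{(t)}$. For every $u\in\X$, concavity gives
\[
g(u,\bar y)\ge\sum_t\alpha_tg(u,y^{(t)})\ge\sum_t\alpha_t\lo^{(t)}(u)\ge\lambda .
\]
Otherwise $\alg^Y$ is charged $n$ times, with stored pairs $(\up^{(t)},w^{(t)})$. In the same way we obtain weights with $\sum_t\alpha_t\up^{(t)}\le\lambda+\Delta$ on $\Y$, and we take $\bar x=\sum_t\alpha_tw^{(t)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We maintain points $\hat x,\hat y$ and numbers $V_-,V_+$ with
\[
V_-\le\min_ug(u,\hat y)\le\max_\eta g(\hat x,\eta)\le V_+ .
\]
At the end of stage $l$ we will have $V_+-V_-\le2\Delta_l$. Note that $\Delta_l$ is nonincreasing in $l$.

For stage $0$, let $x_0,y_0$ be the actions of the learners with horizon one. By \eqref{eq:br}, $\X$ lies within distance $r=\rho_\X(1)$ of $x_0$, and $\Y$ lies within distance $s=\rho_\Y(1)$ of $y_0$. One call gives the affine approximation $\tilde h$ of $h$ at $(x_0,y_0)$. Integrate \eqref{eq:Lx} from $(x_0,y_0)$ to $(x,y_0)$, and then \eqref{eq:Ly} from there to $(x,y)$. This gives
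\[
|h-\tilde h|\le\tfrac12L_{xx}r^2+L_{xy}rs+\tfrac12L_{yy}s^2\le\Delta_0/2\quad\text{on }\X\times\Y .
\]
Let $(\hat x,\hat y)$ be a saddle point of the known separable game $\tilde h+\psi-\chi$, let $V_0$ be its value, and put $V_\pm=V_0\pm\Delta_0/2$.

In stage $l\ge1$, repeat the following while $V_+-V_->2\Delta_l$. Run Protocol~\ref{prot} with horizons $2^l$ and $\min\{2^l,n\}$ at the level $\lambda=(V_-+V_+-\Delta_l)/2$. Lemma~\ref{lem:test} applies, since $k=1$ in every stage when $n=T$. According to its outcome, set $(\hat y,V_-)\gets(\bar y,\lambda)$ or $(\hat x,V_+)\gets(\bar x,\lambda+\Delta_l)$. Either update halves $V_+-V_--\Delta_l$. The stage therefore has at most $\lceil\log_2(2\Delta_{l-1}/\Delta_l)\rceil$ runs, which proves \eqref{eq:count} and the bound on the gap.

For regular regrets, $\Delta_{l-1}\le8\Delta_l$. Then \eqref{eq:count} is at most $1+20(2T-2)\le40T$.
\end{proof}

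For an $L$-smooth game, we will use the theorem in the simpler form
\begin{equation}\label{eq:simple}
\gap(\hat x,\hat y)\le14L\left(\frac nT\rho_\X(T)^2+\rho_\Y(n)^2\right).
\end{equation}
Without smoothness we retain the additive form \eqref{eq:sum}, now with best-round regrets.

\begin{proposition}
Let $g$ be convex-concave. Suppose that at every point an oracle returns $g(x,y)$, a subgradient in $x$ of dual norm at most $G_x>0$, and a supergradient in $y$ of dual norm at most $G_y$. For regular regrets and $T$ a power of two, $8T$ calls give gap at most $4(G_x\rho_\X(T)+G_y\rho_\Y(T))$.
\end{proposition}

\begin{proof}
Take $n=N$ and $\Delta=2(G_xr+G_ys)$. To test $\lambda$, query the current pair of actions $(x,y)$, and let $\lo,\up$ be the resulting affine bounds in $x$ and in $y$. If $g(x,y)>\lambda+G_xr$, then $\lo>\lambda$ within distance $r$ of $x$, and we charge $\alg^X$ as before. Otherwise $\up<\lambda+\Delta$ within distance $s$ of $y$, and we charge $\alg^Y$. The conclusion of Lemma~\ref{lem:test} follows after at most $2N$ calls. Start from $(\hat x,\hat y)=(x_0,y_0)$ and $V_\pm=g(x_0,y_0)\pm\Delta_0/2$, and bisect as above. Since $\Delta_{l-1}\le2\Delta_l$, each stage needs at most two tests.
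\end{proof}

\paragraph{Level methods and acceleration.}
Testing a level and separating serious steps from null steps are ideas of Lemar\'echal, Nemirovskii and Nesterov \cite{LNN}, which Lan \cite{Lan} combined with acceleration. Choosing averaging weights after the play is the idea of accuracy certificates \cite{NOR}. The point $z$ in Protocol~\ref{prot} is the analogue of the point at which optimistic follow-the-leader evaluates the gradient in \cite{WAL}, with weights $\alpha_j=j$.

\paragraph{Beyond average regret.}
Bullins et al.\ \cite{BGMM} introduced a \emph{max-regret} that escapes the $N^{-1/2}$ barrier. Best-round regret is a relative of it, and is also a mistake bound with a margin. Mart\'inez-Rubio and Guzm\'an \cite{MG} reduced Lipschitz minimization to chasing nested convex sets, and \cite{MBGM} accelerated that reduction; see also \cite{Ouy,Log} for the $\ell_1$ ball. When $\Y$ is a point and $\X$ is an $\ell_p$ ball, Theorem~\ref{thm:main} gives the same exponents as \cite{MBGM}. Our contribution is the two-player statement.

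\paragraph{Faster rates for games.}
Karmarkar, O'Carroll and Sidford \cite{KOS} solve matrix games on simplices with $\widetilde O(\epsilon^{-2/3})$ matrix-vector products. They assume only bounded entries, which is weaker than our bound on the spectral norm, and their method uses bilinearity. Under our assumption the count becomes $\Theta(\epsilon^{-1/2})$, and nonlinear payoffs are allowed.

\subsection{A menu of learners}

\subsubsection{Mirror descent}
Let $\phi$ be $1$-strongly convex, with Bregman divergence from the starting point at most $\Omega$ on $\Z$. The usual regret bound for mirror descent \cite{WAL} gives $\rho_\Z(N)=\sqrt{2\Omega/N}$. For a subset of a Euclidean ball of radius $R$, this is $R/\sqrt N$.

\subsubsection{Center of gravity}
The following is the classical cutting-plane estimate \cite{NY}.
\begin{lemma}\label{lem:cog}
If $\Z\subset\R^m$ has diameter at most $D$, then $\rho_\Z(N)=De^{-N/(3m)}$ is attainable.
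\end{lemma}
\begin{proof}
We may assume that $\Z$ has full dimension. Play the centroid of $\{u\in\Z:\ip{\theta_i}{u-z_i}\le0\text{ for }i<t\}$. Suppose that $\min_t\ip{\theta_t}{z_t-u}=\rho>0$. Then $u+(\rho/D)(\Z-u)$ survives every cut. Gr\"unbaum's inequality gives $(\rho/D)^m\le(1-1/e)^N\le e^{-N/3}$.
\end{proof}

\subsubsection{Stable selectors}\label{sec:selectors}
For $p\le q$, put $\vartheta=\frac1p-(\frac1q-\frac12)_+$. By \cite[Theorem~2]{MG}, there is a deterministic rule that selects a point from each of $N+1$ nonempty nested compact convex subsets of $B_p$, with total $\ell_q$ movement $\mathcal M=\widetilde O_{p,q}(N^{1-\vartheta})$. Fix $\rho>\mathcal M/N$. Play the selected point $z_t$, and intersect the current set with $\{u:\ip{\theta_t}{z_t-u}\ge\rho\}$. Each round forces a move of length at least $\rho$, so the set is empty after $N$ rounds. Thus $\rho_{B_p}(N)=\widetilde O_{p,q}(N^{-\vartheta})$ in the $\ell_q$ norm.

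\subsubsection{The centroid of a log-concave prior}
To avoid logarithms in Euclidean geometry, we play the centroid of a suitable prior. Log-concave priors were used for mistake bounds in \cite{GNT}. Splitting an $\ell_p$ ball into large and small coordinates is used for a similar purpose in \cite{MG,Ouy}.

\begin{lemma}\label{lem:prior}
Let the norm be Euclidean, and let $\Z\subseteq aB_1+bB_2+K\subset\R^d$, where $K$ is compact and convex and $a+b+W(K)>0$. For horizon $N$, some learner has best-round regret at most
\[
\frac{192\,(a+W(K))}N+\frac{48\,b}{\sqrt N}.
\]
\end{lemma}

\begin{lemma}\label{lem:balls}
For $1\le p\le2$ and the Euclidean norm, the following regular bounds are attainable.
\begin{enumerate}
\item[(a)] If $\Z\subseteq B_p$, then $\rho_\Z(N)=240\,N^{-1/p}$.
\item[(b)] If $\Z$ lies in the unit Schatten-$p$ ball of $\R^{d\times d}$, then $\rho_\Z(N)=432\,N^{-1/2}\max\{1,N/d\}^{1/2-1/p}$.
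\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:prior}]
Put $\sigma=8(a+W(K))/N+2b/\sqrt N$. Let $\mu=\mu_1*\mu_2$, where $\mu_1$ and $\mu_2$ have the densities
\[
(2\sigma)^{-d}e^{-\|z\|_1/\sigma}\qquad\text{and}\qquad(2\pi\sigma^2)^{-d/2}e^{-\operatorname{dist}(z,K)^2/(2\sigma^2)} .
\]
Both are log-concave, and hence so is $\mu$. The McMullen--Vitale inequality for $K/\sigma$ gives $\mu(\R^d)\le e^{W(K)/\sigma}$.

The learner starts with $P_0=\R^d$. In round $t$ it computes the centroid $c_t$ of $\mu$ restricted to $P_{t-1}$, and plays the projection $z_t$ of $c_t$ onto $\Z$. It then sets
\[
\tilde\theta_t=\begin{cases}(c_t-z_t)/\|c_t-z_t\|&\text{if }\|c_t-z_t\|>12\sigma,\\ \theta_t&\text{otherwise,}\end{cases}
\qquad P_t=P_{t-1}\cap\{z:\ip{\tilde\theta_t}{z-c_t}\le0\}.
\]
Suppose some $u\in\Z$ has $\ip{\theta_t}{z_t-u}>24\sigma$ for all $t$. Then $\ip{\tilde\theta_t}{c_t-u}>12\sigma$ for all $t$. In the first case this is the projection inequality, and in the second it is the triangle inequality. Therefore
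\[
u+2A\subseteq P_N,\qquad\text{where }A:=\{z:|\ip{\tilde\theta_t}z|\le6\sigma\text{ for all }t\le N\}.
\]

We bound the mass of this set from below. For a standard normal $\gamma$ and $x>0$,
\[
\Pr(|\gamma|\le x)\ge1-e^{-x^2/2}\ge\frac1{1+2/x^2}\ge e^{-2/x^2}.
\]
By \v Sid\'ak's inequality, a centered Gaussian vector with variance $\tau_t$ along $\tilde\theta_t$ thus lies in $A$ with probability at least $\exp(-\sum_t\tau_t/(18\sigma^2))$. For $\Gamma:=\mathcal N(0,\sigma^2I)$ this gives $\Gamma(A)\ge e^{-N/18}$. The measure $\mu_1$ is the law of $(\sigma\sqrt{2E_i}\,\gamma_i)_{i\le d}$, with independent standard exponentials $E_i$ and standard normals $\gamma_i$. Conditionally on the $E_i$ this vector is Gaussian, and $\E\tau_t\le2\sigma^2$. Jensen's inequality gives $\mu_1(A)\ge e^{-N/9}$.

Write $u=u_1+u_2+u_3$ with $\|u_1\|_1\le a$, $\|u_2\|_2\le b$ and $u_3\in K$. The triangle inequality gives $\mu_1(u_1+A)\ge e^{-a/\sigma}\mu_1(A)$. Since $A$ is symmetric,
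\[
\mu_2(u_2+u_3+A)\ge\Gamma(u_2+A)=e^{-\|u_2\|^2/(2\sigma^2)}\int_A\cosh\frac{\ip{u_2}z}{\sigma^2}\,d\Gamma(z)\ge e^{-b^2/(2\sigma^2)}\,\Gamma(A).
\]
The product of these two bounds is a lower bound on $\mu(u+2A)$. By Gr\"unbaum's inequality,
\[
e^{-a/\sigma-b^2/(2\sigma^2)-N/6}\le\mu(P_N)\le(1-1/e)^Ne^{W(K)/\sigma}\le e^{-0.45N+W(K)/\sigma}.
\]
Our choice of $\sigma$ turns this into $0.45\le\frac16+\frac18+\frac18$, which is false. So the regret is at most $24\sigma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:balls}]
Let $l\ge1$. Separating the coordinates of magnitude above $l^{-1/p}$ from the others shows that $B_p\subseteq l^{1-1/p}B_1+l^{1/2-1/p}B_2$. For (a), apply Lemma~\ref{lem:prior} with $l=N$ and $K=\{0\}$.

For (b) with $N\le d$, take $a=0$, $b=1$ and $K=\{0\}$. For $N>d$, split the singular values with $l=N/d$. Take $a=0$, $b=l^{1/2-1/p}$, and let $K$ be the trace-norm ball of radius $l^{1-1/p}$. A standard Gaussian $d\times d$ matrix has expected operator norm at most $2\sqrt d$, so $W(K)\le2\sqrt d\,l^{1-1/p}$. Substituting gives the claim.
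\end{proof}

\section{Recovery of existing rates}\label{sec:old}

With mirror descent as the learner, Theorem~\ref{thm:main} recovers three known rates up to absolute constants.

\paragraph{Nesterov's acceleration.} To minimize an $L$-smooth convex $f$ plus $\psi$, take $h(x,y)=f(x)$, let $\Y$ be a point, and set $n=1$. Then $\rho_\Y$ is arbitrarily small, and the error is $O(L\Omega/T^2)$. This is the rate that \cite{WAL} derives from the Fenchel game.

\paragraph{Mirror prox.} With $n=T$, the gap is $O\big((L_{xx}\Omega_\X+L_{xy}\sqrt{\Omega_\X\Omega_\Y}+L_{yy}\Omega_\Y)/T\big)$, as in \cite{Nem04}.

\paragraph{Unequal Euclidean radii.} Let $\X$ and $\Y$ lie in Euclidean balls of radii $R_\X\ge R_\Y$. Take the largest power of two $n\le\max\{1,TR_\Y/R_\X\}$. Then \eqref{eq:simple} gives $O(LR_\X^2/T^2+LR_\X R_\Y/T)$. The dependence on the product of the radii is due to Lin, Jin and Jordan \cite{LJJ}, up to logarithms; see also \cite{KG}.

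\section{New algorithms and rates}\label{sec:new}

We now insert the other learners. Norms are Euclidean unless stated otherwise. All lower bounds concern deterministic methods and have $\psi=\chi=0$. They hold even if queries outside $\X\times\Y$ are allowed.

\subsection{Games on simplices and $\ell_p$ balls}

\begin{theorem}\label{thm:lp}
Let $1\le q\le p\le2$, $\X\subseteq B_p$ and $\Y\subseteq B_q$, and let $T$ be a power of two. With $40T$ oracle calls, and for an absolute constant $C$, one obtains
\begin{enumerate}
\item[(a)] $\gap\le C\,L_{xy}\,T^{-1/p-1/q}$ for bilinear games;
\item[(b)] $\gap\le C\,L\,T^{-\frac{2(p+2)}{p(q+2)}}$ for $L$-smooth games, which equals $CL\,T^{-2/p}$ when $p=q$.
\end{enumerate}
\end{theorem}

\begin{proof}
Use the learners of Lemma~\ref{lem:balls}(a). For (a), take $n=T$ in Theorem~\ref{thm:main}. For (b), inequality \eqref{eq:simple} bounds the gap by a constant times $L(nT^{-1-2/p}+n^{-2/q})$. Take the largest power of two $n\le T^{(1+2/p)/(1+2/q)}$. It is at most $T$ because $q\le p$.
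\end{proof}

Part (a) is optimal for all $p,q$, and part (b) is optimal for $p=q$. The following is proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $1\le p,q\le2$, and let $\X=B_p$ and $\Y=B_q$ in dimension $d\ge2T+2$. For every method making $T$ calls, some bilinear game with $\|A\|\le L$ forces $\gap\ge\frac L2(T+1)^{-1/p-1/q}$. If both sets are the probability simplex in dimension $d\ge4T+4$, some such game forces $\gap\ge\frac L4(T+1)^{-2}$.
\end{theorem}

Theorem~\ref{thm:main} with $n=T$ also applies to the learners of Section~\ref{sec:selectors}. A game on $B_p\times B_p$ that is $L$-smooth in $\ell_q$, with $q\ge p$, is thereby solved at rate $\widetilde O_{p,q}(LT^{-2\vartheta})$. This is faster than $1/T$ whenever $p<\min\{q,2\}$. We do not claim that it is optimal for $q\ne2$.

\subsection{Games on Schatten balls}

\begin{theorem}\label{thm:schatten}
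Let $\X=\Y$ be the unit Schatten-$p$ ball of $\R^{d\times d}$, with $1\le p\le2$. For $T\ge1$ with $2T+2\le d^2$, the optimal worst-case gap for $L$-smooth games after $T$ calls is
\[
\Theta\left(\frac LT\max\{1,T/d\}^{1-2/p}\right).
\]
\end{theorem}

\begin{proof}
For the upper bound, apply \eqref{eq:simple} and Lemma~\ref{lem:balls}(b) with both horizons equal to the largest power of two not exceeding $\max\{1,T/40\}$. By \eqref{eq:count}, horizon one needs only one call. The lower bound is proved in Appendix~\ref{app:lower}.
\end{proof}

\subsection{An opponent with few variables}

When $\Y$ has small dimension $m$, a standard approach runs a cutting-plane method on $\Y$ and solves a fresh minimization over $\X$ for each cut \cite{Gla}. This costs $\widetilde O(m\sqrt{L_{xx}R^2/\epsilon})$ calls. Protocol~\ref{prot} keeps the state of $\alg^X$ across cuts, which replaces $m$ by $\sqrt m$.

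\begin{theorem}\label{thm:lowdim}
Let $\X$ lie in a Euclidean ball of radius $R$, in any dimension, and let $\Y\subset\R^m$ have diameter at most $D$. Put $\Lambda=\log\big(2+(L_{xy}RD+L_{yy}D^2)/\epsilon\big)$. Then gap at most $\epsilon$ is obtained with
\[
O\left(\sqrt{\frac{m\Lambda L_{xx}R^2}\epsilon}+m\Lambda^2\right)\quad\text{oracle calls.}
\]
\end{theorem}

\begin{proof}
Use $\rho_\X(N)=R/\sqrt N$ and the learner of Lemma~\ref{lem:cog}. Let $n$ and $T$ be the smallest powers of two with $n\ge3m(\Lambda+3)$ and $T\ge\max\{n,\sqrt{8nL_{xx}R^2/\epsilon}\}$. The first term of $\Delta(T,n)$ is at most $\epsilon/4$. Since $\rho_\Y(n)\le De^{-\Lambda}/20$, the other two terms sum to at most $\epsilon/4$. Hence the gap is at most $\epsilon$.

It remains to evaluate \eqref{eq:count}. Stages with $2^l>n$ have $\Delta_{l-1}\le4\Delta_l$, so they cost $O(T)$ in total. Stages with $2^l\le n$ have $\Delta_{l-1}\le2e^{n/(3m)}\Delta_l$, so they cost $O(n\Lambda)=O(m\Lambda^2)$ in total.
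\end{proof}

For example, $h(x,y)=\sum_iy_if_i(x)$ with $\Y$ a simplex corresponds to minimizing the maximum of $m$ smooth convex functions. One call evaluates the $f_i$ and the gradient of a single mixture of them. The Lipschitz constants of the $f_i$ enter only through $\Lambda$.

\subsection{Optimality of the product on general domains}

Let $\rho^*_\Z(N)$ be the infimum of the best-round regrets attainable on $\Z$ with horizon $N$. The next theorem shows that the exponent of a bilinear game is the sum of the exponents of its two players, whatever the shapes of their domains. Its proof is in Appendix~\ref{app:converse}.

\begin{theorem}\label{thm:converse}
Fix $\nu_\X,\nu_\Y\in(0,1)$ and $0<c_0\le C_0$. There are $c,T_0>0$, depending only on these numbers, with the following property. Let $T\ge T_0$ and $\X,\Y\subseteq B_2$, and suppose that
\[
c_0N^{-\nu_\Z}\le\rho^*_\Z(N)\le C_0N^{-\nu_\Z}\qquad\text{for }\Z\in\{\X,\Y\}\text{ and all }N\le T^2 .
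\]
Then for every method making $T$ calls, some bilinear game with $\|A\|\le L$ forces
\[
\gap\ge c\,L\,T^{-\nu_\X-\nu_\Y}\,(\log T)^{-\frac{\nu_\X}{1-\nu_\X}-\frac{\nu_\Y}{1-\nu_\Y}} .
\]
\end{theorem}

Under the same assumptions, Theorem~\ref{thm:main} attains $O(LT^{-\nu_\X-\nu_\Y})$.

\appendix

\section{Proofs of Theorem~\ref{thm:lower} and the lower bound in Theorem~\ref{thm:schatten}}\label{app:lower}

We use a bilinear chain and a resisting oracle, in the manner of \cite{Nem92,OX}. It is convenient to isolate what the argument needs from the domains.

Consider the following game of $n$ rounds. In round $t$, a seeker names a vector $z_t$. A hider then names a number $a_t\ge\omega$ and a unit vector $e_t$ orthogonal to $z_1,\dots,z_t,e_1,\dots,e_{t-1}$. The hider wins if it completes all rounds and some $u\in\Z$ satisfies $|\ip{e_t}u-a_t|\le\delta$ for every $t$. We call $\Z$ \emph{$(n,\omega,\delta)$-evasive} if the hider has a winning strategy. Otherwise the seeker has one, since the horizon is finite.

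\begin{lemma}\label{lem:chain}
Let $n=T+1$ and $0<\omega_\X,\omega_\Y\le1$. Suppose that $\X\subseteq B_2$ is $(n,\omega_\X,\delta)$-evasive and $\Y\subseteq B_2$ is $(n,\omega_\Y,\delta)$-evasive. For every method making $T$ calls, some bilinear game with $\|A\|\le L$ forces $\gap\ge L(\omega_\X\omega_\Y-2n\delta)$.
\end{lemma}

\begin{proof}
Treat the output as query number $n$. Pass the two components of query $t$ to the two hiders, and let $(e_t,a_t)$ and $(e'_t,a'_t)$ be their replies. Put
\[
\xi_i(x)=\ip{e_i}x/a_i,\qquad\zeta_i(y)=\ip{e'_i}y/a'_i,\qquad\xi_0=\zeta_0=1,\qquad\kappa=L\omega_\X\omega_\Y/2,
\]
and
\[
h(x,y)=\kappa\sum_{i=1}^n(\xi_{i-1}\zeta_i-\xi_i\zeta_{i-1}).
\]
The bilinear part has operator norm at most $2\kappa/(\omega_\X\omega_\Y)=L$. At query $t$ we have $\xi_i=\zeta_i=0$ for all $i\ge t$. The value and gradient there depend only on the first $t$ replies, so every query can be answered consistently with the final $h$.

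Let $u\in\X$ and $v\in\Y$ witness the hiders' wins, and let $(\hat x,\hat y)$ be the output. If every $\zeta_i(v)$ were exactly $1$, the sum would telescope to $h(\hat x,v)=\kappa(1-\xi_n(\hat x))=\kappa$. In fact $|\zeta_i(v)-1|\le\delta/\omega_\Y$, and the coefficient of each $\zeta_i$ has magnitude at most $2\kappa/\omega_\X$. Hence $h(\hat x,v)\ge\kappa-Ln\delta$. In the same way, $h(u,\hat y)\le-\kappa+Ln\delta$. Subtracting proves the lemma.
\end{proof}

Suppose that the orthogonal projection of $\Z$ onto a subspace $F$, with $\dim F\ge2n$, contains the centered ball of radius $R$ in $F$. Then $\Z$ is $(n,R/\sqrt n,0)$-evasive. Indeed, the hider can always choose $e_t\in F$ and $a_t=R/\sqrt n$, and $\sum_ta_te_t$ is the projection of a point of $\Z$. We apply this with $n=T+1$ to three sets.
\begin{itemize}
\item For $B_p$, let $F$ be spanned by $2n$ coordinates. Then $R=(2n)^{1/2-1/p}$, so $\omega\ge n^{-1/p}/\sqrt2$.
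\item For the simplex, use the orthonormal coordinates $(x_i-x_{2n+i})/\sqrt2$, $i\le2n$. The projection contains $B_1/\sqrt2\subset\R^{2n}$. So we may take $R=1/\sqrt{4n}$ and $\omega=1/(2n)$.
\item For the Schatten-$p$ ball, let $F$ consist of the matrices supported on the first $l=\lceil2n/d\rceil\le d$ columns. Then $\omega=l^{1/2-1/p}/\sqrt n$, and $l\le5\max\{1,T/d\}$.
\end{itemize}
Lemma~\ref{lem:chain} with $\delta=0$ now gives the stated lower bounds.\qed

\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

We show that a set with large best-round regret is evasive. The intermediate quantity is a sequential covering number \cite{RST}.

Fix $\Z\subseteq B_2$ and $N$. A \emph{predictor} maps each finite sequence $\theta_1,\dots,\theta_t\in B_2$ to a real number. A family of predictors is an \emph{$\omega$-cover} if, for every $u\in\Z$ and all $\theta_1,\dots,\theta_{2N}\in B_2$, some member predicts $\ip{\theta_t}u$ within $\omega$ for all $t\le2N$. Let $H(\omega)$ be the binary logarithm of the least size of an $\omega$-cover. The next lemma adapts the minimax and covering argument that \cite{BGMM} gives for max-regret.

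\begin{lemma}\label{lem:cover}
$\displaystyle\rho^*_\Z(N)\le\frac2N\int_0^1\min\{N,H(\omega)\}\,d\omega$.
\end{lemma}

\begin{proof}
Fix $0<\rho<\rho^*_\Z(N)$. A \emph{cut} is an affine function with slope in $B_2$. Call $V\subseteq\Z$ \emph{$0$-safe} if it is nonempty. Call it \emph{$(t+1)$-safe} if for every $z\in\Z$ there is a cut $\ell$ such that $\ell(z)>\rho$ and $V\cap\{\ell\le0\}$ is $t$-safe.

The set $\Z$ is $N$-safe. Otherwise, take $\rho<\rho'<\rho^*_\Z(N)$. A learner could always play a point $z_t$ witnessing that its current set is unsafe, and then apply the cut $\ip{\theta_t}{\cdot-z_t}+\rho'$. Its set would be empty after $N$ rounds, so its regret would be at most $\rho'$.

Let $V$ be $(t+1)$-safe. By compactness, finitely many of the cuts in the definition have maximum above $\rho$ on $\Z$. By the minimax theorem, some distribution on them has $\E\ell(z)\ge\rho$ for all $z\in\Z$.

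Start from $V_0=\Z$. In round $t$, draw two independent cuts from the distribution attached to $V_{t-1}$. A fair coin names one of them $\ell_t$ and the other $\ell'_t$. Put $V_t=V_{t-1}\cap\{\ell_t\le0\}$. Finally choose $u\in V_N$ as a function of $\ell_1,\dots,\ell_N$. Given these cuts, each $\ell'_t$ still has the distribution attached to $V_{t-1}$. Also $\ell'_t\le2$ on $\Z$, because it is nonpositive somewhere on $\Z$. With $S(\omega):=\#\{t:\ell'_t(u)>2\omega\}$, we obtain
\[
N\rho\le\E\sum_t\ell'_t(u)\le2\int_0^1\E S(\omega)\,d\omega .
\]

It remains to show that $\E S(\omega)\le H(\omega)$. Feed the $2N$ slopes, in the order drawn, to a predictor from a smallest $\omega$-cover. Adding the intercepts gives predictions $\pi_t$ for $\ell_t(u)$ and $\pi'_t$ for $\ell'_t(u)$. The two predictions of round $t$ are made before its coin is tossed. Therefore the nonnegative product
\[
\prod_{t\le N}\big(1+\mathbf 1\{\pi'_t>\omega\}-\mathbf 1\{\pi_t>\omega\}\big)
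\]
has expectation one. For a predictor that is accurate for $u$, we always have $\pi_t\le\omega$, and the product is at least $2^{S(\omega)}$. Summing over the cover gives $\E2^{S(\omega)}\le2^{H(\omega)}$. Jensen's inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:seeker}
Let $0<\delta\le1$ and $\sqrt{2n}\,\delta\le\omega$. If $\Z$ is not $(n,\omega,\delta)$-evasive, then
\[
H(2\omega)\le n\log_2(4N+1)+2n\log_2(4/\delta).
\]
\end{lemma}

\begin{proof}
We describe a predictor that receives advice about $u$. It simulates a winning strategy of the seeker, and it keeps a Gram--Schmidt basis of the span $E$ of all vectors named so far. For each new basis vector $e$, the advice gives $\ip eu$ rounded up to a multiple of $\delta$.

When $\theta$ arrives, let $\theta^\perp$ be its component orthogonal to $E$. If $|\ip{\theta^\perp}u|\ge\omega$, the advice reports this event and the sign. The predictor then moves for the hider, with the vector $e=\pm\theta^\perp/\|\theta^\perp\|$ that has $\ip eu\ge\omega$ and with the rounded value of $\ip eu$. It also obtains the seeker's next vector. In either case, it predicts the inner product of $\theta$ with the rounded projection of $u$ onto the current $E$.

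The point $u$ is consistent with all the hider's moves, and the seeker's strategy wins. Hence there are fewer than $n$ such events, and $\dim E\le2n$. Each prediction has error at most $\omega+\sqrt{2n}\,\delta\le2\omega$. There are at most $(4N+1)^n$ choices of times and signs, and at most $(4/\delta)^{2n}$ choices of rounded values. Each choice defines one predictor, which outputs zero if its advice cannot be followed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Let $\Z$ be either domain, and write $\nu=\nu_\Z$. For a large constant $B$, put
\[
n=T+1,\qquad\delta=T^{-4},\qquad N=\lceil Bn(\log T)^{1/(1-\nu)}\rceil,\qquad\omega_\Z=\frac{c_0}8N^{-\nu}.
\]
For $T$ large in terms of $B$ and the fixed constants, we have $N\le T^2$ and $1/T\le\omega_\Z\le1/2$. We claim that $\Z$ is $(n,\omega_\Z,\delta)$-evasive.

First, if $\Z$ is $(n',\omega,\delta)$-evasive, then $\rho^*_\Z(n')\ge\omega-\delta$. To see this, treat a learner as the seeker and send it the losses $-e_t$.

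Now suppose that the claim fails. For $\omega\in[\omega_\Z,1]$, put $n_\omega:=\min\{n,\lceil(4C_0/\omega)^{1/\nu}\rceil\}$. Then $\Z$ is not $(n_\omega,\omega,\delta)$-evasive. If $n_\omega=n$, this follows from $\omega\ge\omega_\Z$. Otherwise it follows from $\rho^*_\Z(n_\omega)\le\omega/4<\omega-\delta$. Lemma~\ref{lem:seeker} therefore gives $H(2\omega)=O(n_\omega\log T)$ on this interval. Since $\nu<1$, we have $\int_0^1n_\omega\,d\omega=O(n^{1-\nu})$. Lemma~\ref{lem:cover} now yields
\[
c_0N^{-\nu}\le\frac4N\int_0^{1/2}\min\{N,H(2\omega)\}\,d\omega\le\frac{c_0}2N^{-\nu}+\frac{C_1n^{1-\nu}\log T}N,
\]
where $C_1$ depends only on $C_0$ and $\nu$. This is false once $B^{1-\nu}>2C_1/c_0$, which proves the claim.

Finally, $\omega_\X\omega_\Y\ge T^{-2}\ge4n\delta$ for large $T$. By Lemma~\ref{lem:chain}, the gap is at least $L\omega_\X\omega_\Y/2$, which is the stated bound.
\end{proof}

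\end{document}
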